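\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cube}{\mathcal{D}_{n,K}}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{hypothesis}{\textbf{Hypothesis}}

\begin{document}
\title{\large\textbf{CONCENTRATION OF THE OVERLAP MATRIX\\
FROM ONE EXTRA OBSERVATION}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Barbier's theorem that the overlap matrix
concentrates in optimal Bayesian inference under a weak Gaussian
perturbation. We reveal one more noisy observation of the signal. Comparing
two estimators then bounds the thermal fluctuations, and conditioning the
change of free energy on the original data bounds the quenched ones. The
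proof computes a single derivative, in a scalar parameter. It uses no
Ghirlanda--Guerra type identity and no stochastic calculus. Under the
original assumptions it gives explicit constants and the rate
$(s_n^2n)^{-1/3}$ in place of $(s_n^4n)^{-1/6}$, where $n$ is the size of
the signal and $s_n$ the strength of the perturbation.
\end{abstract}

\section{\textbf{INTRODUCTION}}
Many proofs of single-letter formulas for the mutual information need to
know that the \emph{overlap} between the signal and a posterior sample is
close to its mean \cite{BM,committee,LBM,Mourrat}. If the signal has vector
components, the overlap is a non-symmetric matrix. Barbier
\cite{Bshort,Blong} proved that this matrix concentrates in every
Bayes-optimal model with bounded signal and concentrated free energy, once a
little Gaussian side information is added.

His proof first treats an auxiliary matrix $\mathcal L$, the gradient of the
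Hamiltonian in the signal-to-noise matrix, which involves derivatives of a
matrix square root. It then passes from $\mathcal L$ to the overlap through
a decoupling estimate, a bound on the asymmetry of the overlap, and an
identity in the style of Ghirlanda and Guerra \cite{GG}. Mourrat
\cite{Mourrat} and Chen and Issa \cite{CI} build on this route.

The closest work to ours is by Reeves \cite[Secs.~6--7]{Reeves}, whose
argument is the simplest earlier one that we know. He bounds the variance of
the conditional mean of the overlap directly in terms of the variance of the
free energy. To do so he couples the noises in continuous time and uses
It\^o calculus to obtain pointwise I-MMSE relations (see also \cite{VW}) of
first and second order. These enter a covariance decomposition.

We keep Reeves' plan, which is to split the overlap around its conditional
mean and to compare that mean with an increment of the free energy. Two
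observations shorten the work. First, the increment, once \emph{conditioned
on the data}, dominates the quantity to be controlled and has almost the
same expectation. The variance bound follows in one line. Second, the
thermal fluctuations can be bounded by comparing two estimators, so that
second derivatives of the free energy are never needed.

The tools are classical. The extra observation and the I-MMSE relation,
which we reprove, come from Guo, Shamai and Verd\'u \cite{GSV}. The
comparison of the Bayes estimator with the rescaled observation is used by
El Alaoui and Montanari \cite[Sec.~2.1]{EM} to bound an expected posterior
covariance. Here we apply it in a direction that depends on the data.

\section{\textbf{OPTIMAL INFERENCE WITH VECTOR COMPONENTS}}
\subsection{\textbf{General setting}}
We work in the setting of \cite{Bshort}. Given random hyper-parameters
$\theta=(\theta_0,\theta_{\rm out})$, a signal $X\in[-S,S]^{n\times K}$ and
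data $\widetilde Y$ are drawn as
\begin{align*}
X\sim P_0(\,\cdot\,|\theta_0),\qquad
\widetilde Y\sim P_{\rm out}(\,\cdot\,|X,\theta_{\rm out}).
\end{align*}
Neither distribution needs to factorize. The inference is \emph{optimal}:
$\theta$, $P_0$ and $P_{\rm out}$ are known, so the posterior is the true
conditional law of $X$. Vectors are columns, $\|\cdot\|$ is the Euclidean
norm, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $(e_k)$ is the standard
basis of $\mathbb R^K$.

\subsection{\textbf{Examples}}
In the rank-$K$ spiked Wigner model, $\widetilde Y$ is
$n^{-1/2}XX^\intercal$ plus Gaussian noise. In a generalized linear model,
$\theta_{\rm out}$ is a matrix and each row of $\theta_{\rm out}X$ goes
through a known channel; the committee machine \cite{committee} is a special
case. Tensor and multi-layer examples are described in \cite{Bshort}.

\section{\textbf{THE PERTURBED MODEL, AND RESULTS}}
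\subsection{\textbf{The Gaussian side channel}}
Let $\lambda$ be a positive definite $K\times K$ matrix. The statistician
also observes
\begin{align*}
Y=X\lambda^{1/2}+Z,
\end{align*}
where $Z$ has i.i.d.\ $\mathcal N(0,1)$ entries and is independent of
$(\theta,X,\widetilde Y)$. Write $D\equiv(\theta,\widetilde Y,Y)$ for all
that is known, and set $G\equiv Y\lambda^{1/2}$. The Hamiltonian of the side
channel is
\begin{align}
\mathcal H_\lambda(x,Y)\equiv\tfrac12\Tr(x\lambda x^\intercal)
-\Tr(G^\intercal x),\label{ham}
\end{align}
and the law of $X$ given $D$ is
\begin{align*}
\mathcal Z^{-1}P_{\rm out}(\widetilde Y|x,\theta_{\rm out})\,
e^{-\mathcal H_\lambda(x,Y)}\,dP_0(x|\theta_0).
\end{align*}
Its normalization defines the \emph{free energy}
$F_n(\lambda)\equiv-\frac1n\ln\mathcal Z$.

Let $x$ be a sample from this posterior, so that $x$ and $X$ are i.i.d.\
given $D$ (the Nishimori identity). The bracket $\langle-\rangle$ averages
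over $x$, and $\EE$ over all other random variables, at fixed $\lambda$. The
overlap and its conditional mean given $D$ are
\begin{align*}
Q\equiv\tfrac1nX^\intercal x,\qquad
M\equiv\tfrac1n\langle x\rangle^\intercal\langle x\rangle.
\end{align*}
The matrix-valued minimum mean-square error equals
$\frac1n\EE[X^\intercal X]-\EE\langle Q\rangle$.

For $s_n\in(0,1]$, let $\cube$ be the set of symmetric matrices with
off-diagonal entries in $(s_n,2s_n)$ and diagonal entries in
$(2Ks_n,(2K+1)s_n)$. They are positive definite by diagonal dominance. In
the coordinates $(\lambda_{kl})_{k\le l}$ this set is a cube of side $s_n$,
and $\EE_\lambda$ denotes the uniform average over it.

\begin{hypothesis}[Free energy concentration]\label{hyp}
For some constant $C_F$ we have $\Var F_n(\lambda)\le C_F/n$ for all $n$ and
all $\lambda\in\cube$.
\end{hypothesis}

\subsection{\textbf{Main results}}
Both theorems hold for every $n\ge1$ and $s_n\in(0,1]$. The first does not
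use Hypothesis~\ref{hyp}.

\begin{theorem}[Thermal fluctuations of $Q$]\label{thm:thermal}
We have
\begin{align*}
\EE_\lambda\EE\big\langle\|Q-\langle Q\rangle\|_{\rm F}^2\big\rangle
&\le\EE_\lambda\EE\big\langle\|Q-M\|_{\rm F}^2\big\rangle\\
&\le4K^2S^3(s_nn)^{-1/2}.
\end{align*}
\end{theorem}

\begin{theorem}[Total fluctuations of $Q$]\label{thm:total}
Under Hypothesis~\ref{hyp}, with $C=K^2(4S^3+27S^4+144C_F)$,
\begin{align*}
\EE_\lambda\EE\big\langle\|Q-\EE\langle Q\rangle\|_{\rm F}^2\big\rangle
\le C(s_n^2n)^{-1/3}.
\end{align*}
\end{theorem}

Since $(s_n^2n)^{-1/3}=n^{-1/6}(s_n^4n)^{-1/6}$, these statements imply both
theorems of \cite{Bshort}, the second with a factor $n^{-1/6}$ to spare. Our
contribution is the proof. We do not claim to improve the rates of
\cite{Reeves}, whose framework also allows unbounded signals.

\section{\textbf{PROOF}}
We look at the signal along one direction at a time. Fix $h>0$ and
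$v=(e_k+e_l)/2$, where $k=l$ is allowed. Set
\begin{align*}
U&\equiv Xv\in[-S,S]^n, & m&\equiv\EE[U|D]=\langle x\rangle v,\\
R&\equiv\tfrac1n\|m\|^2=v^\intercal Mv, & q(\lambda)&\equiv\EE R\in[0,S^2].
\end{align*}
With $\lambda_t\equiv\lambda+tvv^\intercal$, both kinds of fluctuations are
controlled by the increment
\begin{align*}
\delta\equiv q(\lambda_h)-q(\lambda).
\end{align*}

\begin{proposition}[Fluctuations at fixed $\lambda$]\label{prop}
Let $\lambda$ be positive definite. For every $b\in[-S,S]^n$ that is a
function of $(D,x)$,
\begin{align}
\frac1{n^2}\EE\big\langle(b^\intercal(U-m))^2\big\rangle
\le S^2\Big(\frac1{nh}+\delta\Big).\label{A}
\end{align}
Moreover,
\begin{align}
\Var R\le\frac8{h^2}\big(\Var F_n(\lambda)+\Var F_n(\lambda_h)\big)
+2S^2\delta.\label{B}
\end{align}
\end{proposition}

We prove the proposition in the next three steps, and then average it over
$\lambda$.

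\smallskip
\textbf{One extra observation}:
Let $\xi\sim\mathcal N(0,I_n)$ be independent of $(X,D,x)$. For $t\ge0$ put
\begin{align*}
W_t\equiv\sqrt t\,U+\xi,\qquad m_t\equiv\EE[U|D,W_t].
\end{align*}
Write $u\equiv xv$. Revealing $W_t$ multiplies the posterior weight of $x$
by $\exp(\sqrt t\,W_t^\intercal u-\frac t2\|u\|^2)$, and the free energy
becomes
\begin{align}
F^{(t)}\equiv F_n(\lambda)-\tfrac1n\ln
\big\langle e^{\sqrt t\,W_t^\intercal u-\frac t2\|u\|^2}\big\rangle.
\label{Ft}
\end{align}
In \eqref{ham} this amounts to replacing $\lambda$ by $\lambda_t$, and $G$
by
\begin{align*}
G+\sqrt t\,W_tv^\intercal
=X\lambda_t+\big(Z\lambda^{1/2}+\sqrt t\,\xi v^\intercal\big).
\end{align*}
The matrix in parentheses is independent of $(\theta,X,\widetilde Y)$ and
has i.i.d.\ $\mathcal N(0,\lambda_t)$ rows, just like $Z\lambda_t^{1/2}$.
Hence $(m_t,F^{(t)})$ has the law that $(m,F_n)$ has in the model with
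parameter $\lambda_t$. In particular $\EE\|m_t\|^2=nq(\lambda_t)$. Since
$m=\EE[m_h|D]$, we get
\begin{align}
\delta=\tfrac1n\EE\|m_h-m\|^2\ge0.\label{delta}
\end{align}
This holds for all $\lambda$ and $h$, so $t\mapsto q(\lambda_t)$ is
non-decreasing.

\smallskip
\textbf{Comparing two estimators, proof of \eqref{A}}:
Given $D$, the sample $x$ is independent of $(U,W_h)$. So $b^\intercal m_h$
is the conditional mean of $b^\intercal U$ given $(D,W_h,x)$, and by
Pythagoras' theorem
\begin{align*}
\EE\big\langle(b^\intercal(U-m))^2\big\rangle
&=\EE\big\langle(b^\intercal(U-m_h))^2\big\rangle\\
&\quad+\EE\big\langle(b^\intercal(m_h-m))^2\big\rangle.
\end{align*}
The first term is at most the mean-square error of the competing estimator
$b^\intercal W_h/\sqrt h$, which is
$\EE\langle(b^\intercal\xi)^2\rangle/h\le S^2n/h$. The second is at most
$S^2n\cdot n\delta$ by Cauchy--Schwarz and \eqref{delta}. This proves
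\eqref{A}.

\smallskip
\textbf{Conditioning the free energy, proof of \eqref{B}}:
Write $\EE_D\equiv\EE[\,\cdot\,|D]$, and $\langle-\rangle_t$ for the
posterior given $(D,W_t)$, so that $m_t=\langle u\rangle_t$. By \eqref{Ft},
\begin{align*}
\psi(t)&\equiv n\,\EE_D\big[F_n(\lambda)-F^{(t)}\big]\\
&=\EE_D\ln\big\langle
e^{\sqrt t\,\xi^\intercal u+tU^\intercal u-\frac t2\|u\|^2}\big\rangle.
\end{align*}
As $u$ and $U$ are bounded, $\psi$ is continuous with $\psi(0)=0$, and for
$t>0$ we may differentiate under the expectation:
\begin{align*}
\psi'(t)&=\EE_D\Big[\frac{\xi^\intercal m_t}{2\sqrt t}+U^\intercal m_t
-\frac12\big\langle\|u\|^2\big\rangle_t\Big]\\
&=\tfrac12\EE_D\|m_t\|^2.
\end{align*}
The second equality, which is the I-MMSE relation \cite{GSV}, follows from
the tower property $\EE_D[U^\intercal m_t]=\EE_D\|m_t\|^2$ and from Gaussian
integration by parts,
\begin{align*}
\EE_D[\xi^\intercal m_t]
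=\sqrt t\,\EE_D\big[\langle\|u\|^2\rangle_t-\|m_t\|^2\big].
\end{align*}
Integrating over $t$ gives
\begin{align*}
T\equiv\frac2h\EE_D\big[F_n(\lambda)-F^{(h)}\big]
=\frac1{nh}\int_0^h\EE_D\|m_t\|^2\,dt.
\end{align*}
The integrand is at least $\|m\|^2$ by Jensen's inequality, and its
expectation is $nq(\lambda_t)\le nq(\lambda_h)$. Therefore
\begin{align}
0\le R\le T\ \text{ a.s.},\qquad\EE T\le q(\lambda_h).\label{key}
\end{align}
It follows that
\begin{align*}
\Var R\le\EE[T^2]-q(\lambda)^2\le\Var T+q(\lambda_h)^2-q(\lambda)^2.
\end{align*}
The difference of squares is at most $2S^2\delta$. Conditional expectation
does not increase variance, so
$\Var T\le4h^{-2}\Var(F_n(\lambda)-F^{(h)})$. As $F^{(h)}$ has the law of
$F_n(\lambda_h)$, this proves \eqref{B}.\hfill$\blacksquare$

\smallskip
\textbf{Averaging over $\lambda$}:
The entries of $vv^\intercal$ on and above the diagonal are non-negative and
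sum to at most $1$. So the translation by $hvv^\intercal$ moves at most a
fraction $h/s_n$ of the cube $\cube$ outside of it. The integrals of $q$
over the cube and over its translate cancel on their intersection, and
$0\le q\le S^2$. Thus, for every $h>0$,
\begin{align}
\EE_\lambda\mathbf 1\{\lambda_h\notin\cube\}\le\frac h{s_n},\qquad
\EE_\lambda\delta\le\frac{S^2h}{s_n}.\label{avg}
\end{align}

\smallskip
\textbf{Thermal fluctuations of $Q$}:
The first inequality of Theorem~\ref{thm:thermal} holds because $M$ is
constant under the bracket. For the second, write
\begin{align*}
n(Q-M)=(X-\langle x\rangle)^\intercal x
+\langle x\rangle^\intercal(x-\langle x\rangle).
\end{align*}
Given $(D,x)$ the first term is centered and the second is fixed, so the two
are orthogonal. The second has the same law as
$\langle x\rangle^\intercal(X-\langle x\rangle)$. We are left with $2K^2$
entries of the form $b^\intercal(U-m)$, where $v$ is a basis vector and $b$
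is a column of $x$ or of $\langle x\rangle$. By \eqref{A} and \eqref{avg},
\begin{align*}
\EE_\lambda\EE\big\langle\|Q-M\|_{\rm F}^2\big\rangle
\le2K^2S^2\Big(\frac1{nh}+\frac{S^2h}{s_n}\Big).
\end{align*}
The choice $h=S^{-1}(s_n/n)^{1/2}$ gives
Theorem~\ref{thm:thermal}.\hfill$\blacksquare$

\smallskip
\textbf{Total fluctuations of $Q$}:
If $\lambda_h\in\cube$ we use \eqref{B} and Hypothesis~\ref{hyp}. Otherwise
we use $\Var R\le S^4$. By \eqref{avg}, with $h=(s_n/n)^{1/3}$,
\begin{align*}
\EE_\lambda\Var(v^\intercal Mv)\le\frac{16C_F}{nh^2}+\frac{3S^4h}{s_n}
=\frac{16C_F+3S^4}{(s_n^2n)^{1/3}}.
\end{align*}
The matrix $M$ is symmetric, so
\begin{align*}
M_{kl}=2v^\intercal Mv-\tfrac12e_k^\intercal Me_k
-\tfrac12e_l^\intercal Me_l.
\end{align*}
By the triangle inequality in $L^2$, $\EE_\lambda\Var M_{kl}$ is at most $9$
times the previous bound. Finally, $M$ is the conditional mean of $Q$ given
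$D$, hence
\begin{align*}
\EE\big\langle\|Q-\EE\langle Q\rangle\|_{\rm F}^2\big\rangle
=\EE\big\langle\|Q-M\|_{\rm F}^2\big\rangle+\sum_{k,l}\Var M_{kl}.
\end{align*}
Average over $\lambda$ and apply Theorem~\ref{thm:thermal}, noting that
$(s_nn)^{-1/2}\le(s_n^2n)^{-1/3}$ because $s_n\le n$. This gives
Theorem~\ref{thm:total}.\hfill$\blacksquare$

\end{document}
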